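# M5–LBFGS Has Worst-Case Complexity $\kappa^{\Theta(\log m)}\log(1/\varepsilon)$ for Large Memory and Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

De and Kumar proved that their limited-memory method M5–LBFGS converges R-linearly on strongly convex problems. For memory $m$ and condition number $\kappa$, their contraction factor is $1-O(\kappa^{-12m-7})$. We determine the true order of the exponent of $\kappa$, without changing the method. If the Hessian bounds hold on the whole space and the curvature threshold does not exceed the strong convexity constant, then $(2m\kappa)^{O(\log 2m)}\log(1/\varepsilon)$ iterations reduce the objective gap by the factor $\varepsilon$. Conversely, for a parameter range containing the published settings, large $m$, and $\kappa$ large in terms of $m$, we construct a smooth high-dimensional problem and an accuracy $\varepsilon$ that require $\kappa^{\Omega(\log m)}\log(1/\varepsilon)$ iterations. Hence no iteration bound polynomial in $m$, $\kappa$ and $\log(1/\varepsilon)$ exists. With the same restriction on the threshold, and Hessian bounds only on a convex initial level set, we also prove an asymptotic contraction factor $1-\Omega(1/\kappa)$ independent of $m$.

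**Keywords:** M5 method, L-BFGS, R-linear convergence, worst-case complexity, lower bounds

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. We write $\kappa=L/\mu$, and denote the minimizer and the minimum by $x^*$ and $f^*$.

The standard quasi-Newton method for large instances of (1) is L-BFGS [1], which builds an inverse Hessian approximation $H_k$ from the last $m$ steps. Liu and Nocedal [2] proved its R-linear convergence by trace and determinant estimates. Gower, Goldfarb, and Richtárik [3] gave dimension-free spectral bounds for $H_k$. Zhao, Haskell, and Tan [4] reduced the bound on its condition number to about $(m+1)\kappa^{m+1}$. The bounds for the safeguarded variants in [5, 6] are also exponential in $m$. For full-memory BFGS, rates polynomial in $\kappa$ are known [7, 8].

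De and Kumar [9] combined L-BFGS with the three-stage M5 scheme of Arroyo, Cordero, and Torregrosa [10]. Their main result [9, Theorem 3.16] states that $f(x_k)-f^*\le\theta^k(f(x_0)-f^*)$. The constants defined there satisfy $1-\theta\le9\kappa^{-12m-7}$.

This raises two questions. Is the exponential dependence on $m$ real? If it is not, does the method have a polynomial iteration bound? The main difficulty is that an M5 step is not parallel to $H_kg_k$. The matrix also multiplies two intermediate gradients, so a large eigenvalue can cause a trial to be rejected without affecting any accepted step.

We answer both questions in the negative. Our contributions are the following.

1. If the Hessian bounds are global and the curvature threshold is at most $\mu$, every iteration after the first contracts the gap by $1-(2m\kappa)^{-O(\log 2m)}$ (Theorem 3.8). For each fixed $m$, the same theorem lowers the exponent $12m+7$ to at most $m+2$.
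2. The order $\log m$ is optimal. For backtracking factor $\frac12$, acceptance constants at most $\frac14$, large $m$ and $\kappa\ge\kappa_0(m)$, the method can need $\kappa^{\Omega(\log m)}\log(1/\varepsilon)$ iterations from its standard initialization (Theorem 4.5).
3. Under the level-set assumption of [9], again with threshold at most $\mu$, the asymptotic contraction factor is at most $1-\Omega(1/\kappa)$ for every $m$ (Theorem 3.10).

The lower bound prescribes a run and then fits a function to it, as in the BFGS counterexamples of Dai [11] and of Xu and Hu [12]. The fitting uses the interpolation theorem of Taylor, Hendrickx, and Glineur [13].

Section 2 recalls the method. Sections 3 and 4 prove the upper and lower bounds, Section 5 discusses their scope, and Section 6 concludes. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_A=(v^TAv)^{1/2}$.

## 2 Damped M5–LBFGS method

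### 2.1 The damped M5 step

Let $g_k=\nabla f(x_k)$. For $\alpha\in(0,1]$, the stages of [9] can be written as

$$\begin{gathered}y_k(\alpha)=x_k-\alpha H_kg_k,\qquad z_k(\alpha)=y_k(\alpha)-5\alpha H_k\nabla f(y_k(\alpha)),\\ d_k(\alpha)=-\alpha H_k\big(g_k+\tfrac95\nabla f(y_k(\alpha))+\tfrac15\nabla f(z_k(\alpha))\big).\end{gathered}\tag{2}$$

Suppose that, in some coordinate, $-\alpha H_k\nabla f$ equals $p-t\xi$ at displacement $\xi$ from $x_k$. Then $y_k(\alpha)$, $z_k(\alpha)$ and $x_k+d_k(\alpha)$ have the displacements

$$p,\qquad(6-5t)p,\qquad\pi(t)p,\qquad\text{where }\pi(t)=3-3t+t^2\ge\tfrac34. \tag{3}$$

We call $t$ the *rate* of that coordinate.

### 2.2 The L-BFGS matrix

The pair $s_k=x_{k+1}-x_k$, $r_k=g_{k+1}-g_k$ is stored if $s_k^Tr_k\ge\varepsilon_{\rm curv}\|s_k\|^2$. Starting from $\gamma_kI$, the matrix $H_k$ is formed by applying

$$H^+=\Big(I-\frac{sr^T}{s^Tr}\Big)H\Big(I-\frac{rs^T}{s^Tr}\Big)+\frac{ss^T}{s^Tr} \tag{4}$$

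for the last $m$ stored pairs, oldest first. Here $\gamma_k=s^Tr/\|r\|^2$ for the newest pair, and $\gamma_0=\gamma_{\rm init}$. The update satisfies $H^+r=s$. In terms of $B=H^{-1}$ it reads

$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{rr^T}{s^Tr}. \tag{5}$$

### 2.3 The acceptance rule

Fix $c_1,\beta\in(0,1)$ and $c_d\in(0,3)$. The method sets $x_{k+1}=x_k+d_k(\alpha_k)$, where $\alpha_k$ is the first of $1,\beta,\beta^2,\dots$ with

$$-g_k^Td_k(\alpha)\ge c_d\,\alpha\,g_k^TH_kg_k,\qquad f(x_k+d_k(\alpha))\le f(x_k)+c_1g_k^Td_k(\alpha). \tag{6}$$

As in the analysis of [9], the number of trials is unlimited and the method stops only when $g_k=0$.

## 3 Convergence analysis

We first study a single trial, then bound $\|H_k\|$ along the run, and finally derive the rates.

**Assumption 3.1** *The function $f$ is $C^2$, $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x\in\mathbb R^n$, and $0<\varepsilon_{\rm curv}\le\mu$.*

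This assumption is in force in Sections 3.1 and 3.2, so every pair is stored. In these two subsections we also take $L=1$. This loses nothing, since dividing $f$ and $\varepsilon_{\rm curv}$ by $L$ and multiplying $\gamma_{\rm init}$ by $L$ does not change the iterates.

### 3.1 The damped M5 step

Fix $k$ and a trial value $\alpha$, and drop both from the notation. Put $\langle u,v\rangle=u^TBv/\alpha$ and $|u|=\langle u,u\rangle^{1/2}$. Define

$$p=-\alpha Hg,\quad q=-\alpha H\nabla f(y),\quad q'=-\alpha H\nabla f(z),\quad\Delta=\nabla f(y)-g,\quad\Delta'=\nabla f(z)-\nabla f(y).$$

Then $y-x=p$, $z-y=5q$, and for all $v$,

$$d=p+2q-\tfrac15(q-q'),\quad\langle p,v\rangle=-g^Tv,\quad\langle p-q,v\rangle=\Delta^Tv,\quad\langle q-q',v\rangle=\Delta'^Tv. \tag{7}$$

The estimates below are homogeneous in these vectors, so in the proofs we normalize $|p|^2=\alpha g^THg$ to $1$.

**Lemma 3.2 (Accepted damping)** *Let $\tau_0=\frac14\min\{1-c_1,3-c_d\}$. Every $\alpha\le\tau_0/\|H_k\|$ satisfies (6). Hence $\alpha_k\ge\min\{1,\beta\tau_0/\|H_k\|\}$.*

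*Proof* Let $\tau=\alpha\|H\|\le\tau_0$, so that $\|v\|^2\le\tau|v|^2$. By (7), $|p-q|^2\le\|p\|\|p-q\|\le\tau|p-q|$, and thus $|p-q|\le\tau$. In the same way, $|q-q'|\le5\tau|q|\le5\tau(1+\tau)$. Therefore $|d-3p|\le4\tau$, and

$$-g^Td\ge3-4\tau\ge\max\{c_d,2\}.$$

Moreover, $f(x+d)-f(x)-g^Td\le\frac12\|d\|^2\le8\tau\le(1-c_1)(-g^Td)$. □

The next lemma is needed for both the upper and the lower bound. Its constants do not involve $H_k$.

**Lemma 3.3 (Consequences of acceptance)** *If a trial satisfies (6), then*

$$\|\nabla f(y)-g\|_H\le16\kappa^2\|g\|_H,\qquad-g^Td\ge\frac{c_d}{49\kappa^2}\|g\|_H\|d\|_B,\qquad\|d\|\le10\kappa^{3/2}\|g\|_H .$$

*Proof* Since $f(x+d)\le f(x)$, strong convexity gives

$$\|d\|^2\le2\kappa\langle p,d\rangle. \tag{8}$$

Put $A=|p-q|$, so that $|q|\le1+A$. Strong convexity and smoothness between $x$ and $y$ give

$$\|p\|^2\le\kappa\Delta^Tp\le\kappa A,\qquad A^2=\Delta^T(p-q)\le\|p\|(\|p\|+\|q\|). \tag{9}$$

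Strong convexity between $y$ and $z$ gives $\|q\|^2/\kappa\le\frac15\Delta'^Tq=\langle p+2q-d,q\rangle$. By (7) and (8),

$$-\langle d,q\rangle=\Delta^Td-\langle p,d\rangle\le\|p\|\|d\|-\frac{\|d\|^2}{2\kappa}\le\frac\kappa2\|p\|^2 .$$

Consequently

$$\|q\|^2\le3\kappa(1+A)^2+\tfrac12\kappa^3A. \tag{10}$$

If $A>16\kappa^2$, then $\|p\|<A/(4\sqrt\kappa)$ and $\|q\|\le2\sqrt\kappa A$. Now (9) gives $A^2\le\frac9{16}A^2$, a contradiction. So $A\le16\kappa^2$, which is the first claim.

From (10), $\|q\|^2\le875\kappa^5$. Using (7), (8) and $\|\Delta'\|\le5\|q\|$, we obtain

$$|d|^2=\langle p+2q,d\rangle-\tfrac15\Delta'^Td\le35\kappa^2|d|+42\kappa^3|d|^{1/2}.$$

This forces $|d|\le49\kappa^2$. The second claim follows from $\langle p,d\rangle\ge c_d$. Finally, (8) gives $\|d\|^2\le98\kappa^3\alpha\|g\|_H^2$. □

### 3.2 Bounds on the L-BFGS matrices

Put $\bar s_j=s_j/(s_j^Tr_j)^{1/2}$ and $\bar r_j=r_j/(s_j^Tr_j)^{1/2}$. The Hessian bounds and (5) give

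$$\bar r_j^T\bar s_j=1,\quad\|\bar r_j\|\le1,\quad\|\bar s_j\|\le\sqrt\kappa,\qquad1\le\gamma_k\le\kappa,\quad B_k\preceq(m+1)I\quad(k\ge1). \tag{11}$$

Fix $K\ge1$ with $g_K\ne0$. All indices in this subsection lie in $\{0,\dots,K\}$. For a coefficient vector $a=(a_0,\dots,a_K)$, define

$$U_j(a)=\sum_{i<j}a_i\bar s_i,\qquad(Wa)_j=\bar r_j^T\sum_{i\le j}a_i\bar s_i .$$

The matrix $W$ is lower triangular with unit diagonal, and its entries are at most $\sqrt\kappa$ in modulus.

**Lemma 3.4 (Paths)** *Let $1\le k\le K$.*

*(a) If $a_i=0$ for $i<k-m$ and $|(Wa)_i|\le1$ for $i<k$, then $\|U_k(a)\|_{B_k}\le\sqrt m$.*

*(b) If $\|u\|_{B_k}=1/(2\sqrt\kappa)$, there is an $a$ supported in $[k-m,k-1]$ such that $\|u-U_k(a)\|\le\frac12$ and $|(Wa)_i|\le1$ for $i<k$.*

*Proof* By (5), $u^TB^+u=\min_t\|u-t\bar s\|_B^2+(\bar r^Tu)^2$. Iterating this identity, with $k_0=\max\{0,k-m\}$, gives

$$\|u\|_{B_k}^2=\min\Big\{\frac{\|u_{k_0}\|^2}{\gamma_k}+\sum_{i=k_0}^{k-1}(\bar r_i^Tu_{i+1})^2:\ u_{i+1}=u_i+a_i\bar s_i,\ u_k=u\Big\}.$$

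For (a), take $u_i=U_i(a)$. For (b), take the minimizing coefficients. Then $u_i=u_{k_0}+U_i(a)$, $\|u_{k_0}\|\le\frac12$ and $|\bar r_i^Tu_{i+1}|\le\frac12$, and the claims follow from (11). □

For $j<K$, define the *level* of $j$ by

$$\omega_j=\max\Big\{1,\ \max\{|a_j|:\ \operatorname{supp}a\subset[j-m,j+1],\ \|Wa\|_\infty\le1\}\Big\}.$$

Put $E=12\sqrt m\,\kappa^{3/2}$, $F=98\kappa^{5/2}/c_d$ and $Q=3\sqrt m\,EF^2$.

**Lemma 3.5 (Levels control coefficients)** *Let $j<K$. If $a_i=0$ for $i<j+1-m$ and $|(Wa)_i|\le1$ for $i\le j$, then $|a_j|\le Q\omega_j$.*

*Proof* For $j=0$ we have $a_0=(Wa)_0$, so let $j\ge1$. Write $\eta_k=\|g_k\|_{H_k}$ and $G=|g_j^T\bar s_j|>0$. Lemma 3.3 gives $\|r_j\|\le(s_j^Tr_j)^{1/2}\le10\kappa^{3/2}\eta_j$. Together with (11), this yields $\|g_{j+1}\|\le E\eta_j$.

Let $a'$ vanish below $j-m$ and satisfy $|(Wa')_i|\le1$ for $i\le j$. Since $g_{j+1}=g_j+r_j$, Lemma 3.4(a) shows that

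$$|g_{j+1}^TU_{j+1}(a')-a'_jg_j^T\bar s_j|=|g_j^TU_j(a')+r_j^TU_{j+1}(a')|\le E\eta_j. \tag{12}$$

For $k\in\{j,j+1\}$, put $t_k=1/(2\sqrt\kappa\|\bar s_k\|_{B_k})$. By Lemma 3.3, $t_k|g_k^T\bar s_k|\ge\eta_k/F$. Apply Lemma 3.4(b) to $u=t_k\bar s_k$, and append the coefficient $-t_k$ at index $k$. Call the resulting vector $a^{[k]}$. Then $\|\sum_ia_i^{[k]}\bar s_i\|\le\frac12$, so $\|Wa^{[k]}\|_\infty\le1$. Hence $|a_j^{[k]}|\le\omega_j$ for both values of $k$.

The case $k=j$ gives $\eta_j\le F\omega_jG$. The case $k=j+1$, together with (12), gives

$$\frac{\eta_{j+1}}F-\frac12\|g_{j+1}\|\le|g_{j+1}^TU_{j+1}(a^{[j+1]})|\le\omega_jG+E\eta_j .$$

Therefore $\eta_{j+1}\le2EF^2\omega_jG$. Finally, apply (12) and Lemma 3.4(a) to the given vector $a$:

$$|a_j|G\le E\eta_j+\sqrt m\,\eta_{j+1}\le Q\omega_jG.\qquad\square$$

Let $T=2mQ(16m^2\kappa)^4$, and let $\mathcal J(t,i)=\{j:\ i\le j<K,\ \omega_j>t\}$. The lower limit $i$ may be negative.

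**Lemma 3.6 (High levels are rare)** *If $t\ge1$ and $|\mathcal J(t,i)|\le8m^2$, then $|\mathcal J(Tt,i+m)|\le\frac12|\mathcal J(t,i)|$.*

*Proof* Let $\nu=|\mathcal J(t,i)|$, which we may assume positive. Let $J=\mathcal J(t,i)\cup(\mathcal J(t,i)+1)$, and let $J'$ be the larger parity class of $\mathcal J(Tt,i+m)$. For each $j\in J'$, choose $a^j$ supported in $[j-m,j+1]$ with $a^j_j=1$ and $\|Wa^j\|_\infty\le1/(Tt)$.

An index $l\notin J$ in the support of $a^j$ satisfies $i\le l\le j-1$ and $\omega_l\le t$. Lemma 3.5 therefore gives $|a^j_l|\le Q/T$. Let $W_J$ be the principal submatrix of $W$ on $J$, and $a_J^j$ the restriction of $a^j$. Then

$$\|W_Ja^j_J\|_\infty\le2m\sqrt\kappa\,Q/T=\sqrt\kappa\,(16m^2\kappa)^{-4}.$$

In the $J\times J$ identity matrix, replace column $j$ by $a_J^j$ for each $j\in J'$, and call the result $C$. Its $J'\times J'$ block is triangular with unit diagonal, because the elements of $J'$ differ by at least $2$. Hence $\det(W_JC)=1$. Since $|J|\le2\nu\le16m^2$, Hadamard's inequality gives

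$$1\le(|J|\kappa)^{|J|/2}(16m^2\kappa)^{-4|J'|}\le(16m^2\kappa)^{\nu-4|J'|}.$$

Thus $|J'|\le\nu/4$, which proves the claim. □

**Proposition 3.7 (Uniform bound on $H_k$)** *For every $k\ge1$ with $g_k\neq0$, we have $L\|H_k\|\le M$, where*

$$M=\min\Big\{(m+1)\kappa^{m+1},\ \big(10^{11}c_d^{-2}m^{10}\kappa^{11}\big)^{4\lceil\log_2m\rceil+6}\Big\}. \tag{13}$$

*Proof* The first term is essentially [4, Lemma 4]. A nontrivial projection and its complement have the same norm, so $\|I-\bar s\bar r^T\|\le\sqrt\kappa$. Hence (4) gives $\|H^+\|\le\kappa\|H\|+\kappa$, and the first bound follows.

For the second term, take $K=k$ and $h=2\lceil\log_2m\rceil+2$. Then $(h+1)m\le8m^2$ and $(h+1)m<2^h$. Start from $\mathcal J(1,K-(h+1)m)$ and apply Lemma 3.6 $h$ times. This shows that $\mathcal J(T^h,K-m)$ is empty.

Now let $\|u\|_{B_K}=1/(2\sqrt\kappa)$. Lemmas 3.4(b) and 3.5 give $\|u\|\le\frac12+m\sqrt\kappa\,QT^h$. Therefore $\|H_K\|\le(3m\kappa QT^h)^2\le T^{2h+2}$. Finally, $T\le10^{11}c_d^{-2}m^{10}\kappa^{11}$. □

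### 3.3 R-linear convergence

Put $c_*=2c_1c_d\beta\tau_0$. This constant depends only on the acceptance parameters.

**Theorem 3.8 (R-linear convergence)** *Suppose Assumption 3.1 holds, and let*

$$\theta=1-\frac{c_*}{(m+1)\kappa M}.$$

*Then every iteration $k\ge1$ satisfies $f(x_{k+1})-f^*\le\theta\,(f(x_k)-f^*)$. Consequently, for $k\ge1$,*

$$\tfrac\mu2\|x_k-x^*\|^2\le f(x_k)-f^*\le\theta^{k-1}(f(x_0)-f^*).$$

*Proof* Lemma 3.2 and Proposition 3.7 give $\alpha_k\ge\beta\tau_0/M$. By (6) and (11),

$$f(x_k)-f(x_{k+1})\ge c_1c_d\alpha_kg_k^TH_kg_k\ge\frac{c_*\|g_k\|^2}{2(m+1)LM}.$$

It remains to use $\|g_k\|^2\ge2\mu(f(x_k)-f^*)$ and $f(x_1)\le f(x_0)$. □

**Corollary 3.9 (Iteration bound)** *Under Assumption 3.1, for fixed $c_1,c_d,\beta$ and $\varepsilon\le\frac12$, the gap is reduced by the factor $\varepsilon$ within $(2m\kappa)^{O(\log2m)}\log(1/\varepsilon)$ iterations. The bound does not depend on $n$, $x_0$ or $\gamma_{\rm init}$.*

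*Proof* Use $\theta^{k-1}\le e^{-(1-\theta)(k-1)}$ and (13). □

The dependence on $m$ disappears in the limit, and this needs Hessian bounds only on the level set.

**Theorem 3.10 (Asymptotic rate)** *Let $f\in C^2(\mathbb R^n)$. Suppose that $\{x:f(x)\le f(x_0)\}$ is convex, that $\mu I\preceq\nabla^2f\preceq LI$ on this set, and that $0<\varepsilon_{\rm curv}\le\mu$. Let $\kappa_*\le\kappa$ be the condition number of $\nabla^2f(x^*)$. If the method does not terminate, then*

$$\limsup_{k\to\infty}\frac{f(x_{k+1})-f^*}{f(x_k)-f^*}\le1-\frac{c_*}{\kappa_*}.$$

*Proof* Under these hypotheses, every pair is stored, the matrices $H_k$ are bounded, and $x_k\to x^*$ [9, Lemmas 3.8 and 3.10, Theorem 3.15]. Let $A=\nabla^2f(x^*)$, with extreme eigenvalues $\lambda_-$ and $\lambda_+$. Build $\tilde H_k$ and $\tilde\gamma_k$ from the pairs $(s_j,As_j)$. Since $r_j=As_j+o(\|s_j\|)$ and (4) is invariant under scaling of a pair, uniform continuity gives $H_k-\tilde H_k\to0$.

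In the coordinates $A^{1/2}x$, each update of $\tilde H_k$ has the form $H\mapsto\Pi H\Pi+I-\Pi$ with an orthogonal projector $\Pi$. Such an update preserves every spectral interval containing $1$, a fact that goes back to Fletcher [14]. So the spectrum of $A^{1/2}\tilde H_kA^{1/2}$ lies in $[\tilde\gamma_k\lambda_-,\tilde\gamma_k\lambda_+]$.

All trial points tend to $x^*$. In the new coordinates, Lemma 3.2 therefore applies with smoothness constant $1+o(1)$, and it gives $\alpha_k\ge(1-o(1))\beta\tau_0/(\tilde\gamma_k\lambda_+)$. Also,

$$g_k^TH_kg_k\ge(1-o(1))\tilde\gamma_k\lambda_-\,g_k^TA^{-1}g_k=(2-o(1))\tilde\gamma_k\lambda_-(f(x_k)-f^*).$$

Substituting both estimates into (6) completes the proof. □

## 4 A matching lower bound

We construct a run in which $H_k$ keeps a very large eigenvalue in a direction that the accepted steps never enter. Every longer trial excites this direction and is rejected. The eigenvalue expires with the pairs that created it, so the short steps must also build its successor.

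Throughout this section, $\beta=\frac12$ and $c_1,c_d\le\frac14$. Let $\iota$ be the largest integer with $6\cdot4^{7\iota}\le m$, and assume that $\iota\ge100$. For a large power of two $\rho$, put

$$\ell=7\iota,\qquad D=\rho^2,\qquad\delta=\rho^{-\iota},\qquad N=\lfloor\delta^{-1/10}\rfloor .$$

Thus $D^\ell=\delta^{-14}$. The symbols $O,o,\lesssim,\asymp$ refer to $\rho\to\infty$, with constants depending only on $m$. We write $H(\gamma)$ for the matrix formed from the stored pairs and the initial matrix $\gamma I$. Auxiliary letters from Section 3 are reused.

### 4.1 Interpolation

A finite set of points $x$, with prescribed gradients $g_x$ and values $f_x$, is called *$K$-admissible* ($K\ge2$) if all its points satisfy

$$f_{x'}-f_x-g_x^T(x'-x)\ge\|x'-x\|^2/K,\qquad\|g_{x'}-g_x\|\le K\|x'-x\|. \tag{14}$$

**Lemma 4.1**

*(a) In a $K$-admissible set, replace each point $X$ by a $K$-admissible set that contains $X$ with the same gradient. Suppose that its diameter is at most $(100K^2)^{-1}$ times the distance from $X$ to the other original points. After adding constants to match the values, the union is $2K$-admissible.*

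*(b) For every $K$-admissible set there is an $f\in C^\infty$ with $(4K)^{-1}I\preceq\nabla^2f\preceq3K^3I$ that has the prescribed gradients, and values arbitrarily close to the prescribed ones.*

*(c) Given disjoint balls of radius $R$ and a vector $v$, there is a smooth function whose gradient is $0$ on the concentric balls of radius $R/2$ and $v$ outside the given balls. Its gradient is $O(\|v\|)$, its Hessian is $O(\|v\|/R)$, and it equals $v^TX$ at each center $X$.*

*Proof* (a) In a $K$-admissible set, the first expression in (14) is at most $K\|x'-x\|^2$. Let $x,x'$ be attached to $X\ne X'$. Put $d=\|X-X'\|$ and $d'=d/(100K^2)$. Replacing $(X,X')$ by $(x,x')$ lowers that expression by at most $Kdd'+Kd'(d+2d')+Kd'^2\le d^2/(20K)$. It changes the distance by at most $2d'$ and the gradient difference by at most $2Kd'$. This gives (14) with $2K$.

(c) Take a smooth radial $\chi$, supported in the unit ball and equal to $1$ on the ball of radius $\frac12$. Use $v^Tx-\sum_X\chi((x-X)/R)\,v^T(x-X)$.

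(b) By [13, Theorem 4], a $\mu$-strongly convex, $L$-smooth interpolant exists if the first expression in (14) is always at least

$$\frac{\|\Delta g\|^2/L+\mu\|\Delta x\|^2-2(\mu/L)\Delta g^T\Delta x}{2(1-\mu/L)},\qquad\Delta x=x'-x,\quad\Delta g=g_{x'}-g_x .$$

Since (14) implies $\Delta g^T\Delta x\ge0$, this holds for $\mu=1/(2K)$ and $L=2K^3$. Mollify the interpolant, and remove the arbitrarily small gradient errors by cutoff terms as in (c). □

### 4.2 Building a large eigenvalue

Consider a family of matrices $P(\gamma)$ on a subspace, initially $P(\gamma)=\gamma I$. An *operation* with unit vector $b$ and scale $\bar\gamma$ sets

$$\Lambda=b^TP(\bar\gamma)b,\qquad w=P(\bar\gamma)b/\Lambda,$$

and replaces $P(\gamma)$, for every $\gamma$, by

$$(I-\eta wb^T)P(\gamma)(I-\eta bw^T)+\nu ww^T,\qquad\text{with some }\eta\asymp1,\ \nu\asymp\bar\gamma. \tag{15}$$

This is the Joseph form of a covariance update [15]. Growth is possible because $w$ is chosen at one scale and then used at all scales.

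**Lemma 4.2 (Amplification)** *There is a sequence of at most $4^\ell$ operations, in dimension at most $4^\ell$, with the following properties. Each scale is prescribed to be $\asymp1$ or $\asymp D$, and the last is $\asymp1$. Each operation has $\bar\gamma\lesssim\Lambda\lesssim D^\ell$ and $\|w\|\lesssim\rho$. At the end, some unit vector $u$ satisfies $u^TP(\gamma)u\gtrsim D^\ell$ for all $\gamma\gtrsim1$.*

*Proof* We define sequences $Z_i$, each acting on its own coordinates and having a marked coordinate vector.

- $Z_0$ has one coordinate and no operation.
- $Z_1$ has one coordinate and one operation on it, at scale $\asymp D$.
- $Z_{i+1}$ first runs copies of $Z_{i-1}$ and $Z_i$ on orthogonal coordinates, with marked vectors $v$ and $u$ respectively. It then operates with $b$ parallel to $v+u/\rho$, at scale $\asymp1$ if $i+1$ is even and $\asymp D$ otherwise. Its marked vector is $u$.

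We claim that after $Z_i$, both $\|P(\gamma)\|$ and the marked diagonal entry have order

$$D^{\lceil i/2\rceil}\ \text{ for }\gamma\asymp1,\qquad D^{\lfloor i/2\rfloor+1}\ \text{ for }\gamma\asymp D. \tag{16}$$

This is immediate for $i=0,1$. The family always has the form $\gamma P'+P''$ with $P',P''\succeq0$. Hence

$$P(\gamma)\preceq P(\gamma')\preceq(\gamma'/\gamma)P(\gamma)\qquad(\gamma\le\gamma'). \tag{17}$$

Before the last operation of $Z_{i+1}$, the family is block diagonal. By (16), $\|P(\bar\gamma)\|\asymp u^TP(\bar\gamma)u\asymp D\,v^TP(\bar\gamma)v$. It follows that

$$\Lambda\asymp v^TP(\bar\gamma)v\gtrsim\bar\gamma,\qquad u^Tw\asymp\rho,\qquad\|w\|^2\le\|P(\bar\gamma)\|/\Lambda\lesssim D.$$

The vector $(I-\eta bw^T)u$ has a $v$-component of order $\rho$. So the new marked entry is $\gtrsim D\,v^TP(\gamma)v$ for every $\gamma$, which gives both lower bounds in (16).

At $\gamma=\bar\gamma$, the new matrix is $P+(\eta^2\Lambda-2\eta\Lambda+\nu)ww^T$. Since $\Lambda ww^T\preceq P$ and $\nu\lesssim\Lambda$, its norm is $\lesssim\|P(\bar\gamma)\|$. This is the upper bound in (16) at that scale, and (17) gives it at the other scale.

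The sequence $Z_i$ has at most $2^i$ operations and coordinates, so $Z_{2\ell}$ has the required properties. □

### 4.3 The starting phase

The first large eigenvalue is built by steps that may make fast progress.

**Lemma 4.3** *There is an $O(\rho^4)$-admissible set that prescribes all trials of a run of at most $3\cdot4^\ell$ iterations, started with empty memory and $\gamma_{\rm init}=1/\|g_0\|$, with the following properties.*

*(a) At the last iterate $X_1$ the gradient is $-\varphi$, where $H\varphi=e$ is a unit vector, $\varphi^Te=1$ and $\|\varphi-e\|\le\delta^3$. The current scaling is $\asymp1$.*

*(b) Some $u\perp e$ in the span of the vectors used so far, with $\|u\|\le1$, satisfies $u^TH(\gamma)u\gtrsim D^\ell$ for all $\gamma\gtrsim1$.*

*(c) We have $\|g_0\|=\rho^{O(1)}$. The points are at least $\delta^{-20}$ apart, and the two sides of each Armijo test differ by at least $\|d_k(\alpha)\|$.*

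*Proof* *Line moves.* Suppose the current gradient is $Gb$, with $G>0$ and $\|b\|=1$. Put $\Lambda=b^THb$ and $w=Hb/\Lambda$. Choose $c$ with $c\Lambda=\frac32\,2^i$ for an integer $i\ge0$. Let $q$ be the continuous piecewise linear function that equals $\xi$ outside $(-\frac12,1)$ and has one further breakpoint, $q(-\frac18)=0$. At $x+(\xi-1)(G/c)w$, prescribe the gradient $Gq(\xi)b$, and obtain values by integration.

By (3), a trial with $t=\alpha c\Lambda\in\{\frac32,3,6,\dots\}$ visits $\xi=1-t$, $(1-t)(1-5t)$ and $(1-t)^3$. For $t\ge3$ the objective increases, and the trial is rejected. For $t=\frac32$ the three points are $-\frac12$, $\frac{13}4$ and $-\frac18$. In units of $G^2/c$, we then have $-g^Td=\frac98$ and $\alpha g^THg=\frac32$, and the decrease is $\frac9{16}$. So this trial is accepted, and it ends at gradient zero.

The resulting pair performs (15) with $\eta=1$ and $\nu=9/(8c)$, and the next scaling is also $9/(8c)$. If the current scaling is $\bar\gamma\lesssim\Lambda$, we can take $c\asymp1/\bar\gamma$, so the move is an operation.

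*Changing the scale.* A line move on an unused coordinate with $c\asymp1$ lowers the scaling from order $D$ to order $1$. To raise it, take an unused coordinate and $c=1/D$. Modify $q$ to equal $1+\frac23(\xi-1)$ on $[\frac12,\frac32]$, joined linearly to $q(-\frac18)=0$ and $q(2)=2$. The unit trial then has rate $O(1/D)$ and is accepted. Start at the point $\xi=1+O(1/D)$ from which it ends at $\xi=1$, adjusting $G$ accordingly. The secant equation now gives the same $w$ and $c\Lambda=\frac32$. A line move with $i=0$ follows, with decrease $\frac58$, and it leaves a scaling of order $D$.

*Joining the moves.* Start with $G=1$, and perform the operations of Lemma 4.2, changing the scale when necessary. At the end of each move, replace the zero gradient by $\rho^{-A}Gb'$. Here $b'$ is the vector of the next move, or an unused coordinate vector after the last move. Each move uses the actual matrix $H$ and the same integer $i$ as in the unperturbed sequence.

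There are $O(1)$ updates, and they depend only on the normalized pairs. All quantities in them, and the reciprocals of their denominators, are at most $\rho^{O(1)}$. By induction, the replacement changes the matrices, scalings and vectors $w$ by $\rho^{-A+O(1)}$, where $O(1)$ is independent of $A$.

Fix $A$ large in terms of $m$. The visited points of each move form an $O(\rho^4)$-admissible set, because $\|w\|\lesssim\rho$, $1/D\lesssim c\lesssim1$, and the slopes of $q$ are $\asymp1$. Lemma 4.1(a), applied $O(1)$ times, joins these sets.

At the last iterate put $e=-Hg/\|Hg\|$, which equals $-b'$ up to $\rho^{-A+O(1)}$. Rescale $x$ and $f$ so that $g^Te=-1$ and $Hg=-e$. This changes $H$ by a factor $\asymp1$, and enlarges the distances and gradients of the last move to at least $\rho^{A-O(1)}$. Claims (a) and (c) follow. For (b), project the marked vector onto $e^\perp$. □

### 4.4 The slow phase

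We now repeat the sequence of Lemma 4.2 in *batches*. Each batch uses a new subspace $\mathcal T$, orthogonal to all earlier vectors. Each operation takes one *cycle* of three iterations. Since $m\ge6\cdot4^\ell$, the memory always contains the current batch and the preceding one, where the starting phase counts as a batch.

Before each cycle we maintain two properties. First, the gradient at the iterate $X$ is $-G\varphi$, with

$$H\varphi=e,\qquad\varphi^Te=1,\qquad|G-1|\le\delta^{1/2},\qquad\|\varphi-e\|\le\delta^{5/2}. \tag{18}$$

Second, for every memory window that contains the current batch,

$$u^TH(\gamma)v=u^TP(\gamma)v\qquad(u\perp e,\ v\in\mathcal T,\ \gamma>0). \tag{19}$$

At the start of a batch, (19) holds with $P(\gamma)=\gamma I$. By (4), it is preserved by any pair whose step is parallel to $e$.

The next lemma prescribes only the trials that are to be accepted.

**Lemma 4.4 (One cycle)** *For every $p\in[1.1\delta,1.12\delta]$, one can prescribe three iterations, whose damping parameters are powers of two in $[\delta^{12},1]$, with the following properties.*

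*(a) They perform the next operation, restore the equalities in (18) and (19), and change $G$ by $O(\delta)$ and $\varphi$ by $O(\delta^3)$. Their steps lie in $\mathbb Re+\mathcal T$, and their scalings are $\gtrsim1$.*

*(b) In iteration $i$, the displacements of $y$, the new iterate and $z$ have $e$-components $p_i$, $3p_i$ and $6p_i$, up to factors $1+o(1)$. Here $p_1=\delta^6$, $p_2\in\frac54\,2^{\mathbb Z}$ with $\delta^5\lesssim p_2\lesssim D\delta^5$, and $p_3=p$. For $i=3$ the errors are $O(\delta^2)$.*

*(c) The points of the first two iterations form an $O(\rho^4)$-admissible set of diameter $O(\rho^3\delta^3)$. Over the whole cycle, $g_x-x$ varies by $O(\rho^3\delta^3)$.*

*(d) Each step satisfies $-g^Ts\ge2\alpha g^THg$ and $\|s\|^2\lesssim\rho^6\delta\,(-g^Ts)$. Moreover, $g^THg\lesssim D$ in the first two iterations, and $g^THg\lesssim\delta^{-10}$ in the third.*

*Proof* Take $\bar\gamma=\frac54$ or $\frac54D$, as the operation requires, and let $b,\Lambda,w$ be its data. Put

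$$\lambda=\Lambda/\bar\gamma\gtrsim1,\qquad\sigma_0=\min\{\sqrt{\lambda/\rho},\ \delta^{-2}\}.$$

Choose $\alpha_2\in\{\delta^5,\delta^5/16\}$ such that $t=\alpha_2(\lambda+1)\notin[\frac12,4]$. Two parameters, $\bar\sigma\in[\sigma_0/2,2\sigma_0]$ and $\zeta\in[0.9,1.1]$, will be fixed below. Define

$$\tau=\frac{3\bar\sigma}{\lambda\pi(t)},\quad\vartheta=\frac{\zeta\bar\sigma}\lambda,\quad\varphi'=\varphi-\tau b,\quad c=\frac1{\bar\gamma\|\varphi'\|^2},\quad c'=\frac1{\bar\gamma\|b+\vartheta\varphi'\|^2}.$$

The quantities $\tau$, $\vartheta$, $\tau\bar\sigma$ and $\bar\sigma^2/\lambda$ are all $o(1)$. In particular, $c$ and $c'$ equal $(1+o(1))/\bar\gamma$.

*First iteration.* Use $\alpha_1=\delta^6$, and prescribe the gradient $(c\xi-G)\varphi$ at the stage points $X+\xi e$. By (3), the step is $\xi_1e$ with $\xi_1=(3+o(1))\delta^6$. At the new iterate $X'$, prescribe

$$g'=-G\varphi+c\xi_1\varphi'=-(G-c\xi_1)\varphi'-G\tau b .$$

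With values from the quadratic along the line, these four points are $O(\rho^2)$-admissible. The new scaling is $\bar\gamma$. For every admissible window, the secant equation and (19) give

$$H(\gamma)\varphi'=e/c,\qquad H(\bar\gamma)b=\Lambda\hat w,\qquad\hat w:=w-(\varphi'^Tw)e. \tag{20}$$

The pairs $(\varphi',b)$ and $(e,\hat w)$ are biorthogonal, and $\|\hat w\|\lesssim\rho$.

*Second iteration.* Use $\alpha_2$. Put $a=(1+1/\lambda)\bar\sigma^2/\lambda$ if $\sigma_0<\delta^{-2}$, and $a=1/\rho$ otherwise. In both cases $a\asymp1/\rho$. At the stage points $X'+\xi e+\xi'\hat w$, prescribe the gradient of a quadratic model,

$$g'+\bar\gamma^{-1}\big(a\xi\varphi'+(1+1/\lambda)\xi'b\big). \tag{21}$$

By (20), the two coordinates decouple. Their rates are $O(\delta^5)$ and $t$. Their first-stage displacements are $(1+o(1))p_2$, where $p_2=\alpha_2\bar\gamma$, and $\alpha_2\Lambda G\tau$. Hence (3) gives

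$$s=\xi_2(e+\sigma\hat w),\qquad\xi_2=(3+o(1))p_2,\qquad\sigma=(1+o(1))\bar\sigma .$$

At the new iterate, prescribe the gradient $g'+r$, where $r=c'\xi_2(\sigma+\vartheta)(b+\vartheta\varphi')$. The scaling remains $\bar\gamma$.

Put $\eta=\sigma/(\sigma+\vartheta)\asymp1$. For $u\perp e$,

$$\Big(I-\frac{rs^T}{s^Tr}\Big)u=u-\eta(w^Tu)(b+\vartheta\varphi').$$

By (4) and (20), this pair therefore performs (15) with $\nu=\eta^2(\vartheta^2/c+1/c')\asymp\bar\gamma$.

*Choice of the parameters.* The new gradient can be written as $-G''\varphi''$, where

$$\varphi''=\varphi'-\psi b,\qquad G''=G+O(\delta^3),\qquad\psi=-\tau+O(\delta^3).$$

In particular, $\psi\bar\sigma=o(1)$. Put $c''=c/(c\Lambda+\sigma^2)=(1+o(1))/\Lambda$. Equations (5) and (20) give

$$B^+e=h^{-1}\varphi'+(c'\vartheta-c''\sigma)b,\qquad h^{-1}:=c''\sigma^2+c'\vartheta^2=(1+o(1))\frac{\bar\sigma^2(1+\zeta^2/\lambda)}\Lambda .$$

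Let $h_0=\Lambda/(\sigma_0^2(1+1/\lambda))$, so that $\rho\lesssim h_0\lesssim\delta^{-10}$. Choose a power of two $\alpha_3$ with $\alpha_3h_0\in[p/\sqrt2,\sqrt2p]$. We require

$$c'\vartheta-c''\sigma+\psi/h=0,\qquad\alpha_3G''h-p=0. \tag{22}$$

The first left-hand side equals $(\zeta-1+o(1))\bar\sigma/\Lambda$, so it has opposite signs on the sides $\zeta=0.9$ and $\zeta=1.1$. The second has opposite signs on the sides $\bar\sigma=\sigma_0/2$ and $\bar\sigma=2\sigma_0$, where $h>3h_0$ and $h<h_0/3$, respectively. Two continuous functions on a rectangle with these sign conditions have a common zero, by the Poincaré–Miranda theorem [16]. Fix such a zero. Then $\zeta=1+o(1)$ and $H^+\varphi''=he$.

*Third iteration.* Use $\alpha_3$, and prescribe the gradient $(\xi-G'')\varphi''$ at displacement $\xi e$. By (22), the first-stage displacement is $pe$, and the rate is $O(\delta)$. The new pair is a multiple of $(e,\varphi'')$. This proves (a).

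*Remaining claims.* Claim (b) follows from (3). For the second iteration we also use $\xi'=O(\sigma\xi_2)$ and $\sigma e^T\hat w=\sigma(\tau+O(\rho\delta^{5/2}))=o(1)$.

For (c), take the values in the second iteration from the model (21). The model data are $O(\rho^4)$-admissible. At the new iterate, the prescribed gradient differs from (21) by $o(\sigma\xi_2/\bar\gamma)$ in the coefficient of $b$. By the choice of $a$, the difference in the coefficient of $\varphi'$ is both $O(\xi_2/\bar\gamma)$ and $o(\sigma^2\xi_2/\bar\gamma)$. Since $t\notin[\frac12,4]$, (3) shows that the other three points differ from the new iterate by $\asymp\sigma\xi_2$ in $\xi'$. So the corresponding first expressions in (14) are $\gtrsim\sigma^2\xi_2^2/\bar\gamma$, and they change by a relative amount $o(1)$. Admissibility is thus preserved.

Lemma 4.1(a) attaches the first iteration at $X'$. The diameter of the union is $O((1+\rho\sigma)\xi_2)=O(\rho^3\delta^3)$. The bound on $g_x-x$ follows from the prescribed gradients and (18).

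For (d), the formulas above give $\alpha g^THg=(1+o(1))p_i$ and $-g^Ts\ge(3-o(1))p_i$ in iteration $i$. For $i=2$ this uses $\lambda\tau^2=o(1)$. The other estimates follow from the step sizes and $h\asymp h_0$. □

### 4.5 The lower bound

**Theorem 4.5 (Lower bound)** *Let $\beta=\frac12$, $c_1,c_d\in(0,\frac14]$, $\varepsilon_{\rm curv}>0$ and $\gamma_{\rm init}=1/\|g_0\|$. There are absolute constants $c_0>0$ and $m_0$ with the following property. For every $m\ge m_0$ and $\kappa\ge\kappa_0(m)$, there are a dimension $n$, a function $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 3.1 with $L/\mu=\kappa$, a point $x_0$ and an $\varepsilon\in(0,\frac12)$ such that*

$$f(x_k)-f^*>\varepsilon\,(f(x_0)-f^*)\qquad\text{for all }k\le\kappa^{c_0\log m}\log(1/\varepsilon).$$

*Proof* Let $\rho$ be the largest power of two with $\rho^{21}\le\kappa$. Follow the starting phase by $N$ cycles. By Lemma 4.4(a), condition (18) persists. The dimension is $n=O(N)$.

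Let cycle $i$ lead from $X_i$ to $X_{i+1}$. We call the $X_i$, and the stage points of the third iterations, *outer points*. The points of the first two iterations of cycle $i$ form the *cluster* at $X_i$. A *probe* is a point $y_k(\alpha)$ of the slow phase with $\alpha=2^j\alpha_k\le1$ and $j\ge1$. There are $O(N\log\rho)$ probes, and we must make all the corresponding trials fail.

*Step 1: separation.* We compare points by their $e$-coordinates. Put $R=\delta/N^3$. In cycle $i$, choose the parameter $p=p^{(i)}$ in

$$\delta\Big[1.1+\frac{2i-1}{100N},\ 1.1+\frac{2i}{100N}\Big]$$

so that the three numbers $e^TX_i+\{1,3,6\}p$ are at distance at least $2R$ from all outer points and probes of earlier cycles. This is possible because the excluded set has measure $O(RN\log\rho)=o(\delta/N)$. Up to $O(\delta^2)=o(R)$, these numbers are the coordinates of the new outer points.

The $p^{(i)}$ increase by at least $\delta/(100N)$. Hence the only prescribed point of an earlier cycle that lies ahead of $X_i$ is the last $z$-point. Up to factors $1+o(1)$, the prescribed points of cycles $1,\dots,i$ that lie ahead of $X_i$ have the offsets

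$$\{1,3,6\}p_1,\qquad\{1,3,6\}p_2,\qquad\{1,3,6\}p^{(i)},\qquad3p^{(i-1)},$$

where the last entry is absent for $i=1$. The probes of cycle $i$ have the offsets $2^jp_1$, $2^jp_2$ and $2^jp^{(i)}$, with $j\ge1$. Recall that $p_1\in2^{\mathbb Z}$, $p_2\in\frac542^{\mathbb Z}$, $p^{(i)}/\delta\in[1.1,1.12]$ and $p_1\ll p_2\ll\delta$. So each probe offset differs from each listed offset by at least five percent.

We obtain two separation properties.

- Outer points are at least $R$ apart, and at least $R$ from every probe of a third iteration.
- Prescribed points are at least $\delta^6/2$ apart, and at least $\delta^6/2$ from every probe.

All probes are within $O(\delta^{-10})$ of $X_1$, so they are far from the other points of the starting phase.

*Step 2: a smooth function.* Give the outer points the values $\frac12\|x-X_1-e\|^2$. By Lemma 4.4(c), their gradients differ from $x-X_1-e$ by $O(N\rho^3\delta^3)=o(R)$. They therefore form a $3$-admissible set. By Lemma 4.1(a), attach all clusters to this set, and then attach the result to the starting phase. The union is $\rho^5$-admissible. Lemma 4.1(b) gives a smooth $f$ with $\frac14\rho^{-5}I\preceq\nabla^2f\preceq3\rho^{15}I$.

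*Step 3: rejecting the longer trials.* Every step of a batch is orthogonal to the vector $u$ produced by the preceding batch. By (4), these steps leave $u^TH(\gamma)u$ unchanged. Hence $\|H_k\|\gtrsim\delta^{-14}$ throughout the slow phase. Let $u_k$ be a unit eigenvector for the largest eigenvalue of $H_k$.

Add to $f$ the function of Lemma 4.1(c), using balls of radius $R/3$ about the outer points and the points of the starting phase. Draw $v$ uniformly from the ball of radius $R'=\rho^{-6}R$. The density of $u_k^Tv$ is at most $\sqrt n/R'$. So each probe $y$ of a third iteration satisfies

$$|u_k^T(\nabla f(y)-g_k)|\ge R'/N^2$$

except with probability $2\sqrt n/N^2$. These probabilities sum to $o(1)$, so one choice of $v$ works for all such probes.

Repeat the argument for the remaining probes, with balls of radius $\delta^6/10$ about all prescribed points and $R'=\rho^{-6}\delta^6$. This second change has a negligible effect on the first estimate. Both changes preserve every prescribed gradient and alter the Hessian by $O(\rho^{-6})$. So the final $f$ has condition number at most $\rho^{21}$.

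By Lemma 4.4(d), a probe of a third iteration satisfies

$$\frac{\|\nabla f(y)-g_k\|_{H_k}^2}{\|g_k\|_{H_k}^2}\gtrsim\frac{\delta^{-14}\rho^{-12}\delta^2N^{-10}}{\delta^{-10}}\ge\delta^{-1}\rho^{-12}\ge\rho^{88}.$$

For the other probes, the ratio is $\gtrsim\delta^{-2}\rho^{-14}N^{-4}\ge\rho^{88}$. By Lemma 3.3, an accepted trial has ratio at most $256\rho^{84}$. Hence all these trials are rejected.

*Step 4: accepting the prescribed trials.* In the slow phase, Lemma 4.4(d) gives the first test in (6). It also gives the second, because $L\|s_k\|^2\lesssim\rho^{21}\delta\,(-g_k^Ts_k)=o(-g_k^Ts_k)$. In the starting phase, Step 3 changes each Armijo test by $o(\|d_k(\alpha)\|)$. By Lemma 4.3(c), the outcomes are unchanged.

Multiply $f$ by a constant so that $\mu\ge\varepsilon_{\rm curv}$. Then every pair is stored, and the rule $\gamma_{\rm init}=1/\|g_0\|$ makes the iterates invariant under this multiplication. So the method follows the prescribed run.

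*Step 5: counting.* By (18) and Lemma 4.3(c), the gradient at the end of the slow phase has norm at least $\rho^{-O(1)}\|g_0\|$. We have $\|g\|^2/(2L)\le f-f^*\le\|g\|^2/(2\mu)$, and the objective decreases along the run. Hence the relative gap exceeds some $\varepsilon=\rho^{-O(1)}$ for all $k\le3N$.

Finally, $N\asymp\kappa^{\iota/210}$ and $\log(1/\varepsilon)=O(\log\kappa)$. So $3N\ge\kappa^{\iota/220}\log(1/\varepsilon)$ for large $\kappa$. Since $\iota$ is at least an absolute constant times $\log m$, the theorem follows. □

## 5 Discussion

For $\kappa\ge m\ge2$, Corollary 3.9 gives $\kappa^{O(\log m)}\log(1/\varepsilon)$ iterations. Theorem 4.5 shows that only the constant in this exponent can be improved. Its parameter range includes the settings $\beta=\frac12$, $c_1=c_d=10^{-4}$ of [9]. The lower bound does not conflict with Theorem 3.10, because the slow phase is long but finite.

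The results have three limitations. First, Theorem 3.8 assumes more than [9]: it needs global Hessian bounds to control the intermediate points, and $\varepsilon_{\rm curv}\le\mu$ so that the stored pairs are consecutive. Theorem 3.10 needs only the second condition. Second, the constants in the two exponents are far apart. For small $m$, the first term in (13) is the relevant one. Third, our $m_0$ is very large and the dimension in Theorem 4.5 grows with $\kappa$. That theorem limits what can be proved uniformly in $m$ and $n$, and it does not predict the behavior at practical memory sizes.

## 6 Conclusions

Under global Hessian bounds and a curvature threshold at most $\mu$, the exponential dependence on the memory in the convergence theorem for M5–LBFGS can be replaced by a quasi-polynomial one. For the published parameters, it cannot be replaced by a polynomial one: the worst-case exponent of $\kappa$ grows like $\log m$. The exact exponent for small memory remains open.
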